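# Long steps need symmetry: worst-case lower bounds for cost approximation algorithms with arbitrary line searches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonmonotone line searches are used in cost approximation algorithms in the hope that longer steps give faster convergence. For a fixed symmetric linear mapping they do: suitable step lengths reduce the error of a smooth convex program to $O(N^{-1.271})$ in $N$ iterations. We prove that an arbitrarily small asymmetry removes this gain. Let the mapping apply one positive definite, nonsymmetric matrix to each group of variables. Then there is $\theta<1$ such that, for every $N$, some normalized smooth convex program retains an error of order $N^{-\theta}$ under *every* sequence of $N$ nonnegative step lengths. Its dimension grows with $N$. On strongly convex programs with condition number $\kappa$, line searches that keep the objective below a fixed ceiling need $\Omega(\kappa)$ iterations in the worst case, against $O(\kappa^{0.787})$ under symmetry. The first bound extends to nonlinear non-gradient mappings (with any step bound fixed in advance), to the Gauss–Seidel algorithm with at least three blocks, and to the exact Jacobi algorithm with sufficiently ill-conditioned blocks.

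**Key Words.** Cost approximation, nonmonotone algorithms, long steps, lower bounds, decomposition

**Abbreviated Title.** Long steps need symmetry

## 1 Introduction

Let $f:\Re^n\mapsto\Re$ be convex with a Lipschitz continuous gradient. We study the *convex program*

[CP]
$$f^*=\min_{x\in\Re^n}f(x),$$

whose solution set $\Omega$ is taken to be nonempty. This is the simplest case of the composite programs in [Pat96], so lower bounds for it apply to that class as well.

A *cost approximation* (CA) algorithm [Pat93] finds a search direction by replacing $\nabla f$ with a monotone mapping, and then performs a line search. The mapping need not be a gradient. Patriksson [Pat96] equips this class with the nonmonotone technique of Grippo *et al.* [GLL86, GLL91] and proves convergence. He expects longer steps to pay off on ill-conditioned programs and in decomposition methods, where Newton directions are unavailable. The question left open is for which mappings they improve the rate.

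The complexity estimates for nonmonotone line searches in [CST15, GrS17] are of the same order as the monotone ones. For steepest descent, however, long steps do help. The silver step lengths of Altschuler and Parrilo [AlP25] improve the error from $O(1/N)$ to $O(N^{-1.271})$, also for composite programs [BoA25]. Their exponent is optimal among schedules fixed in advance [YeL26, JeH26]. Those lower bounds do not cover line searches, and indeed adaptive or random step lengths do better [Ada26, Ran26].

We show that this gain depends on exact symmetry. Our bounds hold on one instance for all nonnegative step lengths, even those chosen with complete knowledge of $f$. Errors are measured relative to the Lipschitz constant and the initial distance to $\Omega$, and the dimension may grow with $N$.

1. For a fixed matrix with asymmetry $\sigma>0$, no line search has a worst-case exponent above $\tanh(\pi/(2\sigma))<1$. The best exponent therefore jumps from at least $1.271$ to below $1$ as soon as symmetry is lost (Theorem 4.1).
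2. For such a matrix, no line search that keeps the objective below a fixed ceiling improves on linear dependence on the condition number (Theorem 4.2).
3. For the Gauss–Seidel algorithm with $p\ge3$ blocks, the best exponent is of order $1/p$, as it is for unit steps. For the exact Jacobi algorithm it becomes arbitrarily small as the blocks become ill-conditioned (Theorems 5.1 and 5.2).

We know of no earlier bound for a fixed mapping that covers all nonnegative step lengths and excludes the rate $O(1/N)$. Knyazev and Lashuk [KnL07] rule out acceleration of conjugate gradients under a preconditioner that changes adversarially. For cyclic block methods, the $O(1/N)$ estimates of [BeT13] involve the radius of a level set, and [KGHN25] study the initial distance numerically.

Three ingredients have precedents. Using the overshoot of selected long steps to activate new parts of the objective comes from [MaC26, YeL26]. The large triangular part of a bounded matrix is a classical source of slow Gauss–Seidel examples [Osw94]. The quadratic coupling in Theorem 5.1 is of the kind used in [SuY21]. The new ingredient is a mechanism that amplifies an overshoot whatever steps follow. Its gain is large enough to pay for combining, in one objective, the examples needed for all step sequences.

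Section 2 fixes the algorithms and records upper bounds. Section 3 contains the construction. Section 4 applies it to fixed mappings, and Section 5 to decomposition algorithms. Section 6 lists what remains open.

## 2 The cost approximation algorithm

At the iterate $x^t$, a cost approximating mapping $\Phi^t$ defines $y^t$ through

[GE$_{\Phi^t}$]
$$\Phi^t(y^t)-\Phi^t(x^t)+\nabla f(x^t)=0.$$

The search direction is $d^t=y^t-x^t$.

**Definition 2.1** (Run). A *run* is a sequence $x^{t+1}=x^t+l_td^t$ with arbitrary step lengths $l_t\ge0$.

No descent is required. Backtracking to an earlier iterate, as in [GLL91, Pat96], only deletes steps, so every point generated by such a scheme is the end of a run.

Table 2.1 lists the instances that we treat. In the first, $Q\in\Re^{n_0\times n_0}$ is fixed with $Q+Q^{\rm T}$ positive definite, and the variables form any number of groups $y_k\in\Re^{n_0}$. In the other two, the variables form $p$ blocks and each block subproblem is an exact minimization.

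Table 2.1: Three cost approximation algorithms

| Algorithm | Component $k$ of $\Phi^t(y)$ |
|---|---|
| Deflected gradient | $Qy_k$ |
| Gauss–Seidel | $\nabla_kf(y_1,\dots,y_k,x^t_{k+1},\dots,x^t_p)$ |
| Jacobi | $\nabla_kf(x^t_1,\dots,x^t_{k-1},y_k,x^t_{k+1},\dots,x^t_p)$ |

**Definition 2.2** (Asymmetry). With $S=\frac12(Q+Q^{\rm T})$ and $A=\frac12S^{-1/2}(Q-Q^{\rm T})S^{-1/2}$, the *asymmetry* of $Q$ is $\sigma=\|A\|$.

The substitution $x_k\to S^{1/2}x_k$ turns $Q$ into $I+A$. It changes distances, Lipschitz constants and convexity moduli by factors depending only on $Q$.

We call an instance *normalized* if $\nabla f$ is $1$-Lipschitz and ${\rm dist}(x^0,\Omega)\le1$.

**Proposition 2.1** [AlP25, GSW24] (Long steps under symmetry). *Let $Q=I$, let $\nabla f$ be $1$-Lipschitz, and let $\rho=1+\sqrt2$. Take $l_t=1+\rho^{i-1}$, where $2^i$ is the largest power of two dividing $t+1$. Then, for $t=2^k-1$ and $x^*\in\Omega$,*
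$$\|x^t-x^*\|^2+\rho^k(\rho^k-1)\|\nabla f(x^t)\|^2+2(\rho^k-1)(f(x^t)-f^*)\le\|x^0-x^*\|^2.$$

For every symmetric $Q$, the best of $N$ iterates thus has error $O(N^{-\log_2\rho})$. If $f$ is strongly convex with modulus $1/\kappa$, the distance to $x^*$ is halved in $O(\kappa^{0.787})$ iterations.

This run also stays below a fixed ceiling. By cocoercivity, the step from $t=2^k-1$ adds at most $(\rho^{2k-2}-1)\|\nabla f(x^t)\|^2$ to the squared distance, and the next $2^k-1$ step lengths repeat the first ones. By induction, no iterate is farther from $x^*$ than $x^0$ is.

For comparison we include an elementary estimate for short steps.

**Proposition 2.2.** *Suppose that $f(x^t)-f(x^{t+1})\ge\frac m2\|x^{t+1}-x^t\|^2$ and $\|\nabla f(x^t)\|\le M\|x^{t+1}-x^t\|$ for all $t$. Put $\Delta_t=f(x^t)-f^*$, $R_t=\|x^t-x^*\|$ and $\nu=4M/m$. Then*
$$\Delta_t^{1+\nu}\le 2M^2R_0^2\Delta_0^\nu/(mt).$$

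**Proof** We may assume that all the gaps are positive. Since $\Delta_t\le MR_t\|x^{t+1}-x^t\|$, the step has length at most $\frac\nu2R_t(\Delta_t-\Delta_{t+1})/\Delta_t$. Hence $R_{t+1}\le R_t(\Delta_t/\Delta_{t+1})^{\nu/2}$, and $R_t^2\le R_0^2(\Delta_0/\Delta_t)^\nu$. It follows that $\Delta_t-\Delta_{t+1}\ge c\Delta_t^{2+\nu}$ with $c=m/(2M^2R_0^2\Delta_0^\nu)$. So $\Delta_t^{-1-\nu}$ increases by at least $c$ in each iteration. □

For the deflected gradient algorithm, a constant step satisfies these hypotheses with $M/m=\sqrt{1+\sigma^2}$ in the substituted variables.

## 3 The relay construction

The hard objective is a sum of independent *relays*, each consisting of successive *stages*. Within a stage, decreasing one term raises the later terms. One term also acts as a clock, which wakes the next stage at a preset time. If that time falls inside a long step, the next stage starts with a large error. We include a relay for every coarse pattern of long steps.

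Let $\theta\in(0,1)$, $a=(1-\theta)/2$ and $b=(1+\theta)/2$. The construction depends on constants
$$\lambda>1,\quad \gamma>0,\quad \Lambda>0,\quad \varepsilon\in(0,\tfrac12],\quad U\ge c_0:=\sum_{j\ge1}j\lambda^{-bj},$$
and on numbers $0\le\phi_d\le\bar\phi/d$ satisfying the *gain condition*
$$\sum_{d\ge1}\phi_d\lambda^{-ad}\ge\Lambda+\varepsilon.\tag{3.1}$$
These are specified in each application. Put $V=U+\bar\phi/(1-\lambda^{-a})$ and $c_1=\gamma/(\lambda V)$.

Fix a horizon $N\ge1$ and a number $K\ge1$. Let $\tau_0\ge1$ be the least power of two with $c_1\tau_0^{a/4}\ge18K$, and set
$$C_K=3\tau_0\prod_{i\ge0}\bigl(1+6\cdot2^{-ia/8}\bigr).$$
Let $J$ be the least integer with $\lambda^J\ge6C_K^2N^2$.

**Definition 3.1** (Relay). A relay is specified by an integer $\bar r\in[1,N]$, a power of two $\tau\in[\tau_0,2C_KN]$, and integers $q_0,\dots,q_{\bar r-1}\in[1,3C_KN]$. There is also one relay with $\bar r=0$.

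A relay has stages $r=0,\dots,\bar r$, each with terms $(r,j)$, $j=1,\dots,J$. For $r<\bar r$, the *clock* of stage $r$ is the term $(r,j_r)$, where $j_r$ is the least $j\ge1$ with $\lambda^j\ge\tau q_r$. Amplitudes, slopes and initial values are defined by
$$D_0=\prod_{r<\bar r}\frac1{2q_r\tau^{a/2}},\qquad \beta_{rj}=D_r\lambda^{-bj},\qquad D_{r+1}=\frac{\gamma\tau\beta_{rj_r}}V,$$
$$v^0_{0j}=\frac{VD_0}j,\qquad v^0_{r+1,j}=-\frac{(q_r+1)VD_{r+1}}j.$$

Let $\mathcal I$ be the finite set of all terms of all relays. Define $F:\Re^{\mathcal I}\mapsto\Re$ by
$$F(v)=\sum_{\iota\in\mathcal I}\int_0^{v_\iota}\min\{\beta_\iota,\max\{0,z\}\}\,dz.$$
This function is convex and nonnegative, and it vanishes when $v\le0$. Its gradient is $1$-Lipschitz and satisfies $0\le\nabla F\le\beta$.

Since $\lambda^{j_r}\le\lambda\tau q_r$ and $\tau\ge\tau_0\ge V/\gamma$, we have
$$D_{r+1}\ge c_1\tau^aD_r/q_r,\qquad \beta_{rj_r}\le D_{r+1},\qquad \beta_{rj}\le c_0D_r/j.\tag{3.2}$$
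For fixed $\tau$, the values $D_0^2$ sum to at most $\sum_{\bar r\ge1}(\tau^{-a}\pi^2/24)^{\bar r}\le\tau^{-a}$. Summing over powers of two shows that the positive part of $v^0$ satisfies
$$\|v^0_+\|\le C_0,\tag{3.3}$$
where $C_0$ does not depend on $N$ or $K$.

Call a term *on* if $v_{rj}\ge UD_r/j$, and *off* if $v_{rj}\le-UD_r/j$. The corresponding component of $\nabla F$ then equals $\beta_{rj}$ or $0$, respectively. Stage $r$ is *leading* if all terms in later stages of its relay are off and its clock, if it has one, is on.

**Assumption 3.1** (Relay dynamics). There are step lengths $h_0,\dots,h_{N-1}\ge0$, vectors $w^{st}$, and numbers $e_{st}\in[1,2]$ nondecreasing in $t$, such that
$$v^t=v^0+\sum_{s<t}h_sw^{st}.$$
In every relay, if stage $r$ is leading at $v^s$, then for all $t>s$:

(1) $w^{st}_{r+1,j}=\gamma e_{st}\beta_{rj_r}/j$ if $r<\bar r$, and $w^{st}$ vanishes on the stages after $r+1$.

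(2) For every term $(r,j)$ that is on at $v^s$,
$$w^{st}_{rj}\ge\sum_{i<j,\ (r,i)\text{ on at }v^s}\phi_{j-i}\beta_{ri}-\Lambda\beta_{rj}.$$

The assumption is in force for the rest of this section. Given $\tau$, call a step *long* if $h_s\ge3\tau$. Let $\bar r(\tau)$ be the number of long steps and $P(\tau)$ the sum of the other steps.

**Lemma 3.1.** *Let $\tau\in[\tau_0,2C_KN]$ be a power of two with $P(\tau)\le C_KN$. There is a relay with $\bar r=\bar r(\tau)$, with this $\tau$ if $\bar r\ge1$, and with $\sum_rq_r\le\bar r+2P(\tau)/\tau$, such that*
$$F(v^t)\ge\varepsilon\lambda^{-2}D_{\bar r}^2(1+T)^{-\theta}$$
*at every time $t\le N$ after the last long step. Here $T$ is the sum of the steps taken since that step, or since the start if $\bar r=0$.*

**Proof** Let $t_1<\dots<t_{\bar r}$ be the indices of the long steps, and put $t_0=-1$ and $t_{\bar r+1}=N$. *Period* $r$ consists of the times $t_r<t\le t_{r+1}$. For such $t$, define
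$$T(t)=\sum_{t_r<s<t}h_s,\qquad \Theta(t)=\sum_{t_r<s<t}h_se_{st}.$$
Both are nondecreasing within a period, and $T\le\Theta\le2T$. Choose the relay with $q_r=\lfloor\Theta(t_{r+1})/\tau\rfloor+1$. These integers lie in the allowed range and satisfy the stated bound.

We claim that, at every time $t$ in period $r$, all later stages are off and
$$v^t_{rj}\ge UD_r/j+\varepsilon\beta_{rj}T(t)\qquad\text{whenever }\lambda^j\ge T(t).\tag{3.4}$$
For $r<\bar r$ we have $T(t)<\tau q_r\le\lambda^{j_r}$, so the claim implies that stage $r$ is leading. We prove it by induction on $t$.

By Assumption 3.1.1, the stages after $r+1$ have not moved, and
$$v^t_{r+1,j}=\frac{VD_{r+1}}j\left(\frac{\Theta(t)}\tau-q_r-1\right)\le-\frac{VD_{r+1}}j.$$
Thus all later stages are off.

If $r\ge1$, the initial value and the steps $s\le t_r$ contribute to $v^t_{rj}$ the amount
$$\frac{VD_r}j\Biggl(\frac1\tau\sum_{t_{r-1}<s\le t_r}h_se_{st}-q_{r-1}-1\Biggr)\ge\frac{VD_r}j.$$
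Indeed, the sum is at least $\Theta(t_r)+h_{t_r}\ge\tau(q_{r-1}-1)+3\tau$. If $r=0$, the initial value is $VD_0/j$.

Now let $\lambda^j\ge T:=T(t)$. By induction, term $(r,j)$ has been on throughout the period. A term $(r,i)$ was on at every step beginning at elapsed time at most $\lambda^i$, and those steps have total length at least $\min\{T,\lambda^i\}$. By Assumption 3.1.2, the steps of period $r$ contribute at least
$$\Psi(T)=\sum_{i<j}\phi_{j-i}\beta_{ri}\min\{T,\lambda^i\}-\Lambda\beta_{rj}T.$$
The function $\Psi$ is concave and $\Psi(0)=0$. By (3.1) and $\phi_d\le\bar\phi/d$,
$$\Psi(\lambda^j)=D_r\lambda^{aj}\Bigl(\sum_{d<j}\phi_d\lambda^{-ad}-\Lambda\Bigr)\ge\varepsilon\beta_{rj}\lambda^j-\frac{(V-U)D_r}j.$$
Hence $\Psi(T)\ge\varepsilon\beta_{rj}T-(V-U)D_r/j$. Adding $VD_r/j$ proves (3.4).

In the last period, take the least $j\ge1$ with $\lambda^j\ge1+T$. Then $j\le J$, and (3.2) and (3.4) give $v^t_{\bar rj}\ge\beta_{\bar rj}(1+\varepsilon T)$. Consequently
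$$F(v^t)\ge\beta_{\bar rj}^2\left(\tfrac12+\varepsilon T\right)\ge\varepsilon D_{\bar r}^2\,[\lambda(1+T)]^{-1-\theta}(1+T),$$
which proves the lemma. □

The next lemma finds a scale at which long steps are either absent or frequent.

**Lemma 3.2.** *There is a power of two $\tau\in[\tau_0,2C_KN]$ with $P(\tau)\le C_KN$ such that either $\bar r(\tau)=0$ or $P(\tau)\le\tau^{1+a/8}\bar r(\tau)$.*

**Proof** Let $\tau$ be the first of $\tau_0,2\tau_0,\dots$ at which one of the alternatives holds. At each earlier scale $\tau'$,
$$P(2\tau')\le P(\tau')+6\tau'\bar r(\tau')\le\bigl(1+6(\tau')^{-a/8}\bigr)P(\tau').$$
Since $P(\tau_0)\le3\tau_0N$, we obtain $P(\tau)\le C_KN$. If $\tau>\tau_0$, the failure of both alternatives at $\tau/2$ gives $\tau/2\le P(\tau/2)\le C_KN$. □

**Proposition 3.1.**

(a) $F(v^N)\ge\varepsilon\lambda^{-2}(1+C_KN)^{-\theta}$.

(b) *If $\sum_sh_s>C_KN$, then $F(v^t)\ge\varepsilon\lambda^{-2}K^2$ for some $t\le N$.*

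**Proof** Take $\tau$ from Lemma 3.2 and the relay from Lemma 3.1. If $\bar r=0$, then $D_{\bar r}=1$. Otherwise the arithmetic mean of the $q_r$, and hence their geometric mean, is at most $3\tau^{a/8}$. By (3.2),
$$D_{\bar r}\ge\prod_{r<\bar r}\frac{c_1\tau^{a/2}}{2q_r^2}\ge\left(\frac{c_1\tau^{a/4}}{18}\right)^{\bar r}\ge K.$$
Lemma 3.1 at $t=N$ gives (a). Under the hypothesis of (b) there is a long step, since $P(\tau)\le C_KN$. Apply Lemma 3.1 immediately after the last one, where $T=0$. □

## 4 Lower bounds for a fixed mapping

Let $\sigma>0$ and $\tanh(\pi/(2\sigma))<\theta<1$. The first inequality for $\theta$ says that $(\sigma/\pi)\ln(b/a)>1$. Moreover,
$$\sum_{d\ge1}\frac{\lambda^{-ad}-\lambda^{-bd}}d=\ln\frac{1-\lambda^{-b}}{1-\lambda^{-a}}\longrightarrow\ln\frac ba\qquad(\lambda\downarrow1).$$
We can therefore fix $\lambda$, and then a small $\varepsilon$, so that (3.1) holds with
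$$\alpha=\frac{(1-\varepsilon)\sigma}\pi,\qquad \phi_d=\frac{(1-\varepsilon)\alpha}d,\qquad \Lambda=(1+\varepsilon)\Bigl(1+\alpha\sum_{d\ge1}\frac{\lambda^{-bd}}d\Bigr).\tag{4.1}$$

Define two real matrices on $\mathcal I$. Within each relay, their nonzero entries are
$$H_{(r,j),(r,i)}=\frac1{j-i}\quad(i\ne j),\qquad E_{(r+1,j),(r,j_r)}=\frac1j.$$
Hilbert's inequality gives $\|H\|\le\pi$: each block is a section of a Toeplitz matrix whose symbol has modulus at most $\pi$. The nonzero columns of $E$ have disjoint supports, so $\|E\|\le\pi/\sqrt6<3/2$.

For a complex number $\chi$ of modulus one, put
$$G=I+\mathrm i\,\frac{1-\varepsilon}\pi H+\frac\varepsilon6\bigl(\chi E+\bar\chi E^{\rm T}\bigr).$$
This matrix is Hermitian, with $\frac\varepsilon2I\preceq G\preceq2I$. For $z\in\mathbb C$, taking real parts entrywise gives
$$-{\rm Re}(zG)=-({\rm Re}\,z)I+\frac{{\rm Im}\,z}\sigma\,\alpha H-\frac\varepsilon6{\rm Re}(z\chi)E-\frac\varepsilon6{\rm Re}(z\bar\chi)E^{\rm T}.\tag{4.2}$$

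Let $B=1+\mathrm i\sigma$. As $B$ and $B^2$ are linearly independent over the reals, we can choose $\chi$ with
$${\rm Re}(B\chi)<0<{\rm Re}(B^2\chi).$$
Take $\gamma=-\frac\varepsilon6{\rm Re}(B\chi)$ and $U=c_0$. Regard $\mathbb C^{\mathcal I}$ as a real Euclidean space, and for $\mu\ge0$ define
$$v(x)=v^0+{\rm Re}(G^{1/2}x),\qquad f_\mu(x)=F(v(x))+\frac\mu2\|x\|^2.$$
Then $f_\mu$ is convex, and its gradient $G^{1/2}\nabla F(v(x))+\mu x$ is $(2+\mu)$-Lipschitz. By (3.3), $f_0$ attains its minimum $0$ at
$$\bar x=-G^{-1/2}v^0_+,\qquad \|\bar x\|\le C_0\sqrt{2/\varepsilon}.\tag{4.3}$$

**Lemma 4.1.** *There is $\delta>0$, independent of $N$, $K$ and $\mu$, with the following property. If $x^0=0$, $x^{t+1}=x^t-h_tB\nabla f_\mu(x^t)$, $h_t\ge0$ and $\mu\sum_th_t\le\delta$, then $v^t=v(x^t)$ satisfies Assumption 3.1.*

**Proof** Put $g^s=\nabla F(v^s)$ and $z_{st}=B\prod_{s<s'<t}(1-\mu h_{s'}B)$. Solving the recursion gives $x^t=-\sum_{s<t}h_sz_{st}G^{1/2}g^s$. We therefore take
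$$w^{st}=-{\rm Re}(z_{st}G)g^s,\qquad e_{st}={\rm Re}(z_{st}\chi)/{\rm Re}(B\chi).$$
We have $|z_{st}/B-1|\le\exp(\delta|B|)-1$. For small $\delta$, both ${\rm Re}\,z_{st}$ and $({\rm Im}\,z_{st})/\sigma$ thus lie in $[1-\varepsilon,1+\varepsilon]$, while $e_{st}\le2$ and ${\rm Re}(z_{st}B\chi)>0$. Also $e_{s,s+1}=1$, and
$$e_{s,t+1}-e_{st}=-\mu h_t\,{\rm Re}(z_{st}B\chi)/{\rm Re}(B\chi)\ge0.$$

Suppose that stage $r$ is leading at $v^s$. Then $g^s$ vanishes on later stages and equals $\beta$ on the terms that are on. Part (1) of the assumption follows from (4.2).

For part (2), consider row $(r,j)$ of (4.2). The $E^{\rm T}$ contribution vanishes and the $E$ contribution is nonnegative. Each term $i<j$ contributes at least $\phi_{j-i}g^s_{ri}\ge0$. The diagonal and the terms $i>j$ together subtract at most $\Lambda\beta_{rj}$, because $g^s\le\beta$. □

We can now prove the main theorem.

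**Theorem 4.1** (No line search attains the rate $1/N$). *Let $Q$ have asymmetry $\sigma>0$, let $\tanh(\pi/(2\sigma))<\theta<1$, and let $W\ge1$. There are $c,C>0$ such that, for every $N\ge1$, some finite-dimensional normalized instance has the following properties.*

(a) *Every run of the deflected gradient algorithm satisfies*
$$\min_{t\le N}f(x^t)-f^*\ge cN^{-\theta}.$$

(b) *Every run with $f(x^t)-f^*\le W$ for all $t\le N$ satisfies $\sum_{t<N}l_t\le CN$.*

**Proof** Make the substitution of Section 2, so that $Q=I+A$. The skew matrix $A$ has an invariant plane that can be identified with $\mathbb C$ so that $A$ acts as $-\mathrm i\sigma$. Its orthogonal complement is also invariant. On the plane, $Q^{-1}$ is multiplication by $B/(1+\sigma^2)$.

Use one group of variables for each element of $\mathcal I$. Let the objective be $f_0$ on the product of these planes, independent of the remaining variables, and start at $0$. Every run is then of the form in Lemma 4.1, with $\mu=0$ and $h_t=l_t/(1+\sigma^2)$.

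The Lipschitz constant and, by (4.3), the initial distance are bounded independently of $N$ and $K$. Normalization therefore rescales values and step lengths by fixed factors. Choose $K$ so large that the value in Proposition 3.1.b exceeds $W$ after this rescaling. This gives (b).

Proposition 3.1.a gives the bound in (a) at $t=N$. For smaller $t$, replace the remaining steps by zeros. □

Part (a) needs no ceiling. Part (b) says that a fixed ceiling forces a bounded average step length on this instance. Under symmetry, the run of Proposition 2.1 has an average step length of order $N^{0.27}$ on every normalized instance, while staying below a fixed ceiling.

**Theorem 4.2** (Ill-conditioned programs). *Let $Q$ be nonsymmetric and $W\ge1$. There is $c>0$ such that, for every $\kappa\ge1$, some finite-dimensional normalized instance is strongly convex with modulus $1/\kappa$, has $\|x^0-x^*\|=1$, and has the following property. Every run of the deflected gradient algorithm with $t\le c\kappa$ steps and $\max_{s\le t}f(x^s)-f^*\le W$ satisfies $\|x^t-x^*\|\ge1/2$.*

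**Proof** Fix an admissible $\theta$ and use the variables of the preceding proof. Take the objective $f_\mu$ with $0<\mu\le1$, and add one more plane with objective $\frac\mu2|x_\circ-R|^2$. Give all complementary variables the objective $\frac\mu2\|\cdot\|^2$, and start at $0$.

The minimizer of $f_\mu$ has norm at most $\|\bar x\|$. Fix $R$ so large that, in the original norm, the new plane accounts for at least $2/3$ of the initial distance. Along a run,
$$|x_\circ^t|\le R\Bigl(\exp\Bigl(\mu|B|\sum_{s<t}h_s\Bigr)-1\Bigr).$$
After decreasing $\delta$ if necessary, the distance to $x^*$ is therefore at least half its initial value whenever $\mu\sum_{s<t}h_s\le\delta$.

The Lipschitz constant, the initial distance and $f^*$ are bounded independently of $N$, $K$ and $\mu$. Hence the ceiling $W$ in the normalized instance implies $F(v^s)\le W'$, with $W'$ independent of these three parameters. Choose $K$ with $\varepsilon\lambda^{-2}K^2>W'$, and let $N=\lfloor\delta/(2C_K\mu)\rfloor$.

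Suppose that a run of at most $N$ steps respects the ceiling and has $\mu\sum_sh_s>\delta$. Shorten the step at which the sum passes $\delta/\mu$ so that equality holds, and set all later steps to zero. By convexity, the new run still respects the ceiling. Lemma 4.1 applies to it, and $\sum_sh_s=\delta/\mu>C_KN$. This contradicts Proposition 3.1.b.

The condition number is at most a constant times $1/\mu$. Choosing $\mu$ proportional to $1/\kappa$ proves the theorem for large $\kappa$. For the remaining $\kappa$, decrease $c$ so that $c\kappa<1$. □

A constant step halves the distance in $O(\kappa\log\kappa)$ iterations, by the usual linear rate for objective values. Theorem 4.2 is thus sharp up to a logarithm. Its ceiling condition holds for every rule that keeps the iterates in the initial level set, including the nonmonotone rule of [GLL86] with any memory and any trial steps.

For nonlinear mappings we obtain a characterization of gradients.

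**Corollary 4.1.** *Let $\Phi:\Re^{n_0}\mapsto\Re^{n_0}$ be strongly monotone with modulus $m$ and $M$-Lipschitz. Apply it to every group of variables in every iteration. Consider convex $f$ with $m$-Lipschitz gradient, and put $R={\rm dist}(x^0,\Omega)$.*

(a) *If $\Phi$ is a gradient, unit steps give $f(x^N)-f^*\le MR^2/(2N)$.*

(b) *Otherwise there are $\theta<1$ and $c>0$ such that, for every $N$ and every $\bar l<\infty$, some instance with $R>0$ has $\min_{t\le N}f(x^t)-f^*\ge cR^2N^{-\theta}$ on all runs with $l_t\le\bar l$.*

**Proof** In (a), let $\varphi$ be the potential of the full mapping. Then $\varphi-f$ is convex. By [BBT17], the error is at most $1/N$ times the Bregman distance of $\varphi$ from $x^0$ to the nearest solution, which is at most $MR^2/2$.

For (b), mollification shows that a Lipschitz mapping whose Jacobian is symmetric almost everywhere is a gradient. Hence $\Phi$ has a nonsymmetric Jacobian $Q$ at some point, and $Q+Q^{\rm T}$ is positive definite. Translate this point to $0$.

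Take the instance of Theorem 4.1 for $Q$, and multiply its objective by $m$ to obtain $f$. In the variable $x/\eta$, runs for $\eta^2f(x/\eta)$ are runs for $f$ with the mapping $\Phi_\eta(x)=[\Phi(\eta x)-\Phi(0)]/\eta$.

As $\eta\downarrow0$, $\Phi_\eta$ tends to $Q$ locally uniformly. The common modulus $m$ implies that the search directions also converge locally uniformly. The first $N$ iterates therefore converge uniformly over step lengths in $[0,\bar l]^N$. For small $\eta$, the bound of Theorem 4.1.a holds with half its constant. □

## 5 A specialization to decomposition algorithms

Let $\mathcal F(p,m)$ be the class of instances with $p$ blocks and ${\rm dist}(x^0,\Omega)\le1$ in which $f$, as a function of any one block, is strongly convex with modulus $m$ and has a $3$-Lipschitz gradient.

**Theorem 5.1** (Gauss–Seidel). *Let $p\ge3$ and $\tanh\bigl(\frac\pi2\tan\frac\pi p\bigr)<\theta<1$. There is $c>0$ such that, for every $N$, some instance in $\mathcal F(p,1)$ has $\min_{t\le N}f(x^t)-f^*\ge cN^{-\theta}$ on every run of the Gauss–Seidel algorithm.*

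**Proof** Use (4.1) with $\sigma=\cot(\pi/p)$. Take $\chi=\mathrm i$, $\gamma=\varepsilon\sigma/6$ and $U=c_0+2p(2c_0+1)$. Put
$$z_k=\tfrac12\bigl(e^{2\pi\mathrm i(k-1)/p}-1\bigr),\qquad k=1,\dots,p+1,$$
so that $z_1=z_{p+1}=0$ and $|z_k|\le1$. For blocks $x_k\in\mathbb C^{\mathcal I}$, define
$$v(x)=v^0+{\rm Re}\Bigl(G^{1/2}\sum_k\bar z_kx_k\Bigr),\qquad f(x)=\frac12\Bigl\|\sum_kx_k\Bigr\|^2+F(v(x)),$$
and start at $0$. The block conditions hold because $G\preceq2I$. The minimum $0$ is attained at $x_2=-x_1=\bar x/\bar z_2$, with $\bar x$ from (4.3) and the other blocks zero. A fixed scaling $f\to R^{-2}f(R\,\cdot)$ thus puts the instance in $\mathcal F(p,1)$.

Consider a sweep from any point $x$. After block $k$ has been minimized, let $\xi_k$ be the sum of the blocks, $v^{(k)}$ the value of $v$, and $g^{(k)}=\nabla F(v^{(k)})$. Optimality gives $\xi_k=-z_kG^{1/2}g^{(k)}$. Block $k\ge2$ has moved by $\xi_k-\xi_{k-1}$, and block $1$ does not affect $v$. Hence
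$$v^{(k)}-v(x)=\sum_{i=2}^k{\rm Re}\Bigl(\bar z_iG\bigl(z_{i-1}g^{(i-1)}-z_ig^{(i)}\bigr)\Bigr).\tag{5.1}$$
For $k=p$, summation by parts gives
$$v^{(p)}-v(x)=-\sum_k{\rm Re}(\zeta_kG)g^{(k)},\qquad \zeta_k=(\bar z_k-\bar z_{k+1})z_k.$$
Direct calculation shows that
$${\rm Im}\,\zeta_k=\sin\frac\pi p\,\sin\frac{\pi(k-1)}p\,\sin\frac{\pi k}p\ge0,\qquad \sum_k\zeta_k=\omega B,\qquad \omega=\frac p2\sin^2\frac\pi p.$$
A step of length $l$ therefore changes $v$ by $hw$, where $h=\omega l$ and, by (4.2),
$$w=-\tilde g+\alpha Hg+\gamma(E-E^{\rm T})g.\tag{5.2}$$
Here $\tilde g$ is an affine combination of the $g^{(k)}$, and $g$ is a convex combination of them. In particular, $0\le g\le\beta$.

The sweep separates over the relays. Suppose that stage $r$ of some relay is leading at $v(x)$. First perform the sweep with the terms of $F$ in later stages deleted.

Within a stage, $|G_{(r,j),(r,i)}|\le2i/j$. By (3.2) and (5.1), the value $v_{rj}$ changes during this sweep by at most $2p(2c_0+1)D_r/j$. Similarly, $v_{r+1,j}$ changes by at most $2pD_{r+1}/j$, and the subsequent stages do not move.

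By the choice of $U$, the deleted terms vanish at every point of the sweep. They are nonnegative everywhere and the block minimizers are unique, so this is also the sweep for $f$. Furthermore, every term of stage $r$ that is on at $v(x)$ satisfies $v^{(k)}_{rj}\ge c_0D_r/j\ge\beta_{rj}$ for all $k$.

Thus $g$ and $\tilde g$ both vanish on later stages and equal $\beta$ on the terms of stage $r$ that are on. As in Lemma 4.1, equation (5.2) gives Assumption 3.1, with $e_{st}=1$. Apply Proposition 3.1.a with $K=1$, padding shorter runs with zero steps. □

The threshold is about $0.991$ for $p=3$ and $0.470$ for $p=10$. It is asymptotic to $\pi^2/(2p)$.

Conversely, gradients in $\mathcal F(p,1)$ are $3p$-Lipschitz. More precisely, moving one block by $d_k$ changes each partial gradient by at most $3\|d_k\|$; this follows from [KGHN25, Lemmas 2.1 and 2.2]. Unit Gauss–Seidel steps therefore satisfy Proposition 2.2 with $m=1$ and $M=3p$, giving the exponent $1/(1+12p)$. No line search changes its order in $p$.

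The Jacobi mapping is a gradient, but it changes with the iterate. This is enough to produce a relay with only two blocks.

**Theorem 5.2** (Jacobi). *For every $\theta\in(0,1)$ there are $m,c>0$ such that, for every $N$, some instance in $\mathcal F(2,m)$ has $\min_{t\le N}f(x^t)-f^*\ge cN^{-\theta}$ on every run of the Jacobi algorithm.*

**Proof** Take $\lambda=24^{1/\theta}$ and $\varrho=\lambda^b/4$. Let
$$\phi_1=\varrho/2,\quad \phi_d=0\ (d>1),\quad \Lambda=2,\quad \varepsilon=\tfrac12,\quad \gamma=\tfrac16,\quad U=(3+\varrho\lambda^b)c_0+1.$$
Then $\phi_1\lambda^{-a}=3$, so (3.1) holds. On $\Re^{\mathcal I}$, define
$$\Pi(g)=\frac12\|g\|^2-\frac16g^{\rm T}Eg+\frac12\sum\bigl(|g_{rj}-\varrho g_{r,j+1}|-\beta_{rj}/4\bigr)_+^2,$$
where the sum is over all relays, all stages and $j<J$.

The function $\Pi$ is even and strongly convex with modulus $1/2$. Its gradient is Lipschitz with constant $1/m:=2+(1+\varrho)^2$. Its conjugate $\Pi^*$ is therefore even and strongly convex with modulus $m$, has a $2$-Lipschitz gradient, and has minimum $\Pi^*(0)=0$. Put
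$$v=v^0+x_1-x_2,\qquad f(x_1,x_2)=\Pi^*(x_1+x_2)+F(v),$$
and start at $0$. The minimum $0$ is attained at $x_2=-x_1=v^0_+/2$. A fixed scaling again puts the instance in the required class.

If $x_1+x_2=0$, evenness shows that the Jacobi direction is $(w,-w)$, where
$$w=-\nabla\Pi(g),\qquad g=\nabla F(v+w).$$
Every run thus preserves $x_1+x_2=0$, and a step changes $v$ by $hw$ with $h=2l$.

Since $0\le g\le\beta$ and $\varrho\beta_{r,j+1}=\beta_{rj}/4$, we have
$$w_{rj}=-g_{rj}-X_{rj}+\varrho X_{r,j-1}+\tfrac16(Eg+E^{\rm T}g)_{rj}.\tag{5.3}$$
Here $X_{r0}=X_{rJ}=0$, and otherwise $X_{rj}=(g_{rj}-\varrho g_{r,j+1}-\beta_{rj}/4)_+$. For $1\le j<J$, this number lies in $[0,\beta_{rj}]$, and it is at least $\beta_{rj}/2$ when $g_{rj}=\beta_{rj}$.

Suppose that stage $r$ is leading, and first delete the terms of $F$ in later stages. By (3.2) and (5.3), $|w_{rj}|\le(U-c_0)D_r/j$ and $|w_{r+1,j}|\le D_{r+1}/j$, while $w$ vanishes on subsequent stages. As in the preceding proof, the deletion does not affect the subproblem solution. Also, $g=\beta$ on the terms of stage $r$ that are on.

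Equation (5.3) now gives Assumption 3.1 with $e_{st}=1$. Proposition 3.1.a completes the proof. □

## 6 Extensions and further research

These are worst-case results, and they are consistent with the practical success of nonmonotone steps. They show that a guaranteed gain depends on how the direction is generated. In parallel decomposition, a fixed symmetric block diagonal mapping admits accelerated step lengths, also with separable constraints [BoA25]. Exact block minimization can lose that guarantee.

The convex instances above have dimension $\exp(O(N\log N))$ and unbounded level sets. They do not conflict with estimates in terms of a level set radius, and they make no claim about a fixed dimension. Reducing the dimension would be of interest, as would removing the ceiling from Theorem 4.2 and the step bound from Corollary 4.1.

For a matrix with asymmetry $\sigma>0$, the best worst-case exponent of a line search lies between
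$$\frac1{1+4\sqrt{1+\sigma^2}}\qquad\text{and}\qquad\tanh\frac\pi{2\sigma}.$$
These bounds have the same order for large $\sigma$. We have not determined the exact exponent, nor whether it equals that of a constant step.

The proofs use nonnegative steps along the current direction. They do not cover negative steps, combinations of earlier directions, or Newton-type mappings. We also leave open whether long steps accelerate every fixed nonlinear gradient mapping.
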